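# FRACTIONAL DEGREES OF FREEDOM: OVERLAPPING BATCHING UNDER A MARGINAL CENTRAL LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $K$ model runs, disjoint and overlapping batches both give Student intervals with $K-1$ degrees of freedom, provided the batch estimates satisfy a nondegenerate joint central limit theorem (CLT). We study overlapping batches when only the ordinary CLT for the estimator is assumed. For i.i.d. data and fixed batches of sizes proportional to the sample size, the answer is governed by the fractional matching number $\nu$ of the batches. If $\nu>1$, the shortest valid level $1-\alpha$ interval based on the batch estimates has normalized length of exact order $\alpha^{-1/(\nu-1)}$ as $\alpha\to0$. In this sense there are $\nu-1$ degrees of freedom, and the batched jackknife has only $1/(K-1)$. At any fixed level, a valid interval from its estimates must be nearly exponentially long in $K$. For contiguous batches of strongly mixing data we again find the exponent, which is $\lceil K/2\rceil-1$ for standard batching.

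## 1 INTRODUCTION

When a model is expensive to run, a confidence interval (CI) for its output can be obtained by evaluating it on a few batches of the data. He and Lam (2023) ask how best to do this with $K$ runs. They derive optimal CIs for equal, unequal and overlapping batches. All of these have $K-1$ degrees of freedom and, under an efficiency condition on the point estimator, the same asymptotic length. He and Lam (2024) develop this into a general optimality theory.

The schemes in this tie rest on different hypotheses. For disjoint batches of i.i.d. data, it is enough that the estimator be asymptotically normal. For overlapping batches, a joint CLT is assumed, with the covariances that a sample mean would have. The usual justification is asymptotic linearity, a structural property that is hard to confirm for a black box. Normality alone can coexist with the failure of resampling, as it does for nearest-neighbor matching estimators (Abadie and Imbens 2008).

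This leads to our question: *If the estimator is only known to be asymptotically normal, how many degrees of freedom do $K$ overlapping batches carry?* A Student interval with $d$ degrees of freedom has length of order $\alpha^{-1/d}$ at level $1-\alpha$. We therefore measure degrees of freedom by the exponent in the best possible tradeoff between length and worst-case miscoverage. The batches are fixed in advance, their sizes are proportional to the sample size, and any rule for combining their estimates is allowed.

For i.i.d. data, the exponent is the fractional matching number of the batches minus one. It depends only on which groups of batches have data in common, and need not be an integer. We first give an explicit CI that attains it whenever it is positive, and then show that no rule does better. As a result, any overlap costs at least one degree of freedom, which breaks the tie in favor of disjoint batches. Next, we fix the confidence level and let the budget grow, and find that the worst-case coverage of the usual batched jackknife CI tends to zero. Finally, we determine the exponent for contiguous batches of strongly mixing data. Our lower bounds use specially constructed functionals. They describe what asymptotic normality can guarantee, and do not contradict results that assume a joint CLT.

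Several lines of work are related. Hartigan (1975) and Carlstein (1989) give conditions for joint normality of subsample estimates. Su et al. (2023) treat overlapping batches through a Brownian approximation, and Li et al. (2026) treat the grouped jackknife under forms of asymptotic linearity. Subsampling (Politis and Romano 1994) needs only a limit law, but uses many batches of vanishing relative size. Barber et al. (2021) show that jackknife prediction intervals can fail for unstable algorithms. Technically, the closest works are Wang et al. (2014) and Pelekis et al. (2015), where the inequality of Finner (1992) makes the fractional matching number an effective sample size in concentration bounds. Our problem differs from theirs in two ways. The scale is unknown, so we must control how often the estimates nearly coincide. We also need a converse against every CI, realized by a single asymptotically normal functional of the empirical distribution.

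Section 2 constructs the valid CI, and Section 3 proves its optimality and gives examples. Section 4 treats growing budgets, Section 5 treats dependent data, and Section 6 concludes. The appendices contain standard tools and a lemma on normal densities.

## 2 VALIDITY WITH GENERAL OVERLAPPING BATCHES

Let $X_1,\ldots,X_n$ be i.i.d. from $P$, with empirical distribution $\hat P_n$. The target is $\psi(P)$. Our only hypothesis is the one that He and Lam (2023) use for disjoint batches.

**Assumption 1** $\sqrt n(\psi(\hat P_n)-\psi(P))\Rightarrow N(0,\sigma^2)$ for some unknown $\sigma>0$.

Cut the data into $D$ consecutive cells of equal size, with $n$ a multiple of $D$. A *design* consists of $K\ge2$ nonempty sets $B_1,\ldots,B_K\subseteq\{1,\ldots,D\}$ that do not depend on $n$. Batch $j$ is the union of the cells in $B_j$, so it holds a fraction $\gamma_j=|B_j|/D$ of the data. Let $\psi_j$ be the value of $\psi$ at its empirical distribution.

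A *rule* $\mathscr C$ is a sequence of intervals $\mathscr C_n$ whose endpoints are measurable functions of $(\psi_1,\ldots,\psi_K)$. We do not require unbiasedness or equivariance.

**Definition 1** The *worst-case miscoverage* of a rule is
$$e(\mathscr C)=\sup_{(P,\psi)}\limsup_{n\to\infty}\mathbb P(\psi(P)\notin\mathscr C_n),$$
where the supremum is over all pairs satisfying Assumption 1. Its *normalized length* is
$$\ell(\mathscr C)=\sup_{\theta\in\mathbb R,\ \sigma>0}\limsup_{n\to\infty}\frac{\sqrt n}{\sigma}\,\mathbb E_{\theta,\sigma}|\mathscr C_n|,$$
where the subscript means that $\psi$ is the mean and $P=N(\theta,\sigma^2)$. We write $\ell^*(\alpha)=\inf\{\ell(\mathscr C):e(\mathscr C)\le\alpha\}$.

Length is measured on the normal mean, so our lower bounds describe a cost that is paid even on this simplest problem.

A *fractional matching* is a vector $x\ge0$ with $\sum_{j:\,i\in B_j}x_j\le1$ for every cell $i$. The *fractional matching number* $\nu$ is the maximum of $\sum_jx_j$ over such vectors. Disjoint batches have $\nu=K$. If batches $j$ and $k$ overlap, then $x_j+x_k\le1$, so $\nu\le K-1$. If one cell lies in every batch, then $\nu=1$. Otherwise $x_j=1/(K-1)$ is feasible, and $\nu\ge K/(K-1)$.

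Suppose that $\nu>1$, and fix an optimal $x$. Define
$$w_j=x_j\gamma_j,\qquad \Lambda=\sum_jw_j,\qquad \bar\psi=\frac{\sum_jw_j\psi_j}{\Lambda},\qquad S^2=\frac{\sum_jw_j(\psi_j-\bar\psi)^2}{\Lambda(\nu-1)}.$$
Our interval is $CI_F(q):=\bar\psi\pm qS$. For a partition of the data, $\bar\psi$ and $S$ are the statistics in Theorem 2 of He and Lam (2023).

**Theorem 1** Suppose that Assumption 1 holds and $\nu>1$. For every $q>1$,
$$\limsup_{n\to\infty}\mathbb P\big(|\bar\psi-\psi(P)|\ge qS\big)\le q\left(\frac{\nu}{q^2+\nu-1}\right)^{\nu/2}.\tag{1}$$
Moreover,
$$e(CI_F(q))\le\nu^{\nu/2}q^{-(\nu-1)},\qquad \ell(CI_F(q))\le2q\sqrt{\frac{\nu}{\Lambda(\nu-1)}}.\tag{2}$$

*Proof.* The vector with coordinates $\sqrt n(\psi_j-\psi(P))/\sigma$ is tight. Choose a subsequence that attains the upper limit in (1) and along which this vector converges in law to some $Z$. Then $Z_j\sim N(0,1/\gamma_j)$, although $Z$ need not be jointly normal. Put
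$$\bar Z=\frac{\sum_jw_jZ_j}{\Lambda},\qquad Q_0=\Lambda\bar Z^2,\qquad Q_1=\sum_jw_j(Z_j-\bar Z)^2.$$

For $\mu\in\mathbb R$ and $0<\tau<1$, the likelihood ratio of $N(\mu,\tau^2/\gamma_j)$ to $N(0,1/\gamma_j)$ is
$$f_j(z)=\tau^{-1}\exp\left\{\frac{\gamma_jz^2}{2}-\frac{\gamma_j(z-\mu)^2}{2\tau^2}\right\}.$$
It is bounded and continuous, and $\mathbb Ef_j(Z_j)=1$. Apply Finner's inequality (Appendix A.1) to the independent cells at each $n$, and pass to the limit. This gives $\mathbb E\prod_jf_j(Z_j)^{x_j}\le1$, that is,
$$\mathbb E\exp\left\{\frac{Q_0+Q_1}{2}-\frac{Q_1+\Lambda(\bar Z-\mu)^2}{2\tau^2}\right\}\le\tau^\nu.$$

We now use the method of mixtures (see de la Peña et al. 2004). For $s>1$, average over $\sqrt\Lambda\,\mu\sim N(0,s^2-\tau^2)$. The average of $\exp\{-\Lambda(\bar Z-\mu)^2/(2\tau^2)\}$ is $(\tau/s)\exp\{-Q_0/(2s^2)\}$. Writing $a=1-s^{-2}$ and $b=\tau^{-2}-1$, we obtain
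$$\mathbb E\,e^{(aQ_0-bQ_1)/2}\le(1-a)^{-1/2}(1+b)^{-(\nu-1)/2},\qquad 0<a<1,\ b>0.\tag{3}$$
Take $b=(q^2-1)/\nu$ and $a=(\nu-1)b/q^2$. The integrand is at least one on the closed set $\{(\nu-1)Q_0\ge q^2Q_1\}$, and the right side of (3) equals the right side of (1). The portmanteau theorem gives (1), and hence the first bound in (2).

For the normal mean,
$$\mathbb E\sum_jw_j(\psi_j-\bar\psi)^2\le\sum_jw_j\,\mathbb E(\psi_j-\theta)^2=\nu\sigma^2/n.$$
Jensen's inequality gives the second bound in (2). □

Inequality (3) would be an equality if $Q_0$ and $Q_1$ were independent $\chi^2_1$ and $\chi^2_{\nu-1}$ variables. It thus takes the place of Cochran's theorem. The length bound also holds asymptotically for every estimator whose mean squared error is $(1+o(1))\sigma^2/n$, by the same calculation.

## 3 OPTIMALITY AMONG ALL RULES

We now show that the exponent in (2) cannot be improved. Let
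$$\kappa=\sqrt{\frac{\min_j\gamma_j}{\max_j\gamma_j}},\qquad J=\frac{|B_1\cap\cdots\cap B_K|}{|B_1\cup\cdots\cup B_K|}.$$

**Theorem 2** For every design there is a constant $b_1>0$ such that every rule with $\ell(\mathscr C)<\infty$ satisfies
$$e(\mathscr C)\ge b_1\big(1+\ell(\mathscr C)\big)^{-(\nu-1)}\qquad\text{and}\qquad e(\mathscr C)\ge\kappa J.\tag{4}$$
Consequently, if $\nu>1$, then
$$\ell^*(\alpha)\asymp\alpha^{-1/(\nu-1)}\quad\text{as }\alpha\to0,$$
with constants depending on the design. If $\nu=1$, then $J>0$ and $\ell^*(\alpha)=\infty$ for all $\alpha<\kappa J$.

The proof uses an estimator that selects one of $N$ candidate models, each with its own bias of order $n^{-1/2}$. The biases are arranged so that the estimator is exactly normal. When all batches select the same model, their estimates look like those of a much less noisy problem with a different target.

To formalize this, let $X_t=(G_t,U_t,H_t)$, where the three sequences are independent. The $G_t$ are i.i.d. standard normal, the $U_t$ are i.i.d. uniform on $[0,1]$, and the $H_t$ are i.i.d. with a law of our choice.

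**Definition 2** An *$(N,p)$-labeling* consists of a law for the $H_t$ and, for each sufficiently large $n$, a measurable map from unordered collections of $H$-values to $\{0,1,\ldots,N\}$. The labels $L_1,\ldots,L_K$ that this map gives to the batches must satisfy, for all $j$ and $1\le c\le N$,
$$\mathbb P(L_j=c)\le1/N,\qquad \mathbb P(L_1=\cdots=L_K=c)\ge p/N.$$

Let $\phi_v$ denote the $N(0,v)$ density. The following lemma supplies the biases and is proved in Appendix B.

**Lemma 1** For each $\eta\in(0,1)$ there is $A=A(\eta)\ge1$ with the following property. If $T\ge4A$ and $\varepsilon=A/T$, there are points $z_1,\ldots,z_R$, at least $1/T$ apart, such that $(1-\eta)T\le R<T$ and
$$\frac{\sqrt g}{T}\sum_{c=1}^R\phi_{\varepsilon^2/g}(y-z_c)\le\phi_{1/g}(y)\qquad\text{for all }y\in\mathbb R,\ 0<g\le1.\tag{5}$$

**Proposition 1** Let $\eta\in(0,1)$ and $A=A(\eta)$. If an $(N,p)$-labeling exists with $\kappa N\ge4A$, then every rule with $\ell(\mathscr C)<\infty$ satisfies
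$$e(\mathscr C)\ge p\left[(1-\eta)\kappa-\frac{1+A\,\ell(\mathscr C)}{N}\right].\tag{6}$$

*Proof.* Apply Lemma 1 with $T=\kappa N$. Write $n'=n\max_j\gamma_j$ and $g_j=\gamma_jn/n'$. Then $\kappa^2\le g_j\le1$, so $1/N\le\sqrt{g_j}/T$.

*Construction of the functional.* We work along $n=n_k=(2D)^k$ for large $k$. The batch sizes for $n_k$ lie in $[n_k/D,n_k]$, and these ranges are disjoint. Since the observations are almost surely distinct, the empirical distribution of a batch determines its size, and therefore $n_k$ and $g_j$.

Fix $\theta\in\mathbb R$. Consider the empirical distribution of $\gamma_jn_k$ distinct points, with label $L$ and average first coordinate $\bar G$. Define $\psi^\theta$ at this distribution by
$$\sqrt{n'}(\psi^\theta-\theta)=\begin{cases}z_L+\varepsilon\sqrt{n'}\,\bar G,&1\le L\le R,\\ F^{-1}\big(\sum_tU_t \bmod 1\big),&\text{otherwise.}\end{cases}\tag{7}$$
Here $F$ is the distribution function whose density is proportional to
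$$\phi_{1/g_j}(y)-\sum_{c=1}^R\mathbb P(L_j=c)\,\phi_{\varepsilon^2/g_j}(y-z_c).$$
This expression depends on the batch only through its size. It is nonnegative by (5), and its integral is $\mathbb P(L_j\notin\{1,\ldots,R\})\ge1-R/N>0$. At every other distribution, let $\psi^\theta$ be $\theta$ plus the mean of the first coordinate, or $\theta$ if that mean does not exist. In particular, $\psi^\theta(P)=\theta$.

The label, $\bar G$ and the uniform variable $\sum_tU_t\bmod1$ are independent, and $\sqrt{n'}\bar G\sim N(0,1/g_j)$. Thus the two cases of (7) combine to give exactly the law $N(0,1/g_j)$. It follows that $\sqrt m(\psi^\theta(\hat P_m)-\theta)\sim N(0,1)$ for *every* $m$, so Assumption 1 holds.

*Miscoverage.* Conditional on $L_1=\cdots=L_K=c$ with $1\le c\le R$, the batch estimates have the same joint law as the batch means of data from $N(\theta+z_c/\sqrt{n'},\varepsilon^2)$. Hence, under $\psi^\theta$,
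$$\mathbb P(\theta\notin\mathscr C_n)\ge\frac pN\sum_{c=1}^R\mathbb P_{\theta+z_c/\sqrt{n'},\,\varepsilon}(\theta\notin\mathscr C_n).$$
Integrate over $\theta\in[0,1]$, and shift the variable in term $c$ by $z_c/\sqrt{n'}$. Restoring the range of integration to $[0,1]$ costs $o(1)$, so
$$\int_0^1\mathbb P(\theta\notin\mathscr C_n)\,d\theta\ge\frac pN\int_0^1\big(R-\mathbb E_{\theta,\varepsilon}M_n\big)\,d\theta-o(1),$$
where $M_n$ counts the points $\theta-z_c/\sqrt{n'}$ that lie in $\mathscr C_n$.

These points are at least $1/(T\sqrt n)$ apart. Therefore $M_n\le\min\{R,1+T\sqrt n|\mathscr C_n|\}$, and for every $\theta$,
$$\limsup_n\mathbb E_{\theta,\varepsilon}M_n\le1+T\varepsilon\,\ell(\mathscr C)=1+A\,\ell(\mathscr C).$$
Both integrands are bounded. By Fatou's lemma, the upper limit of the left side is at most $e(\mathscr C)$, and the lower limit of the right side is at least $(p/N)(R-1-A\,\ell(\mathscr C))$. Since $R\ge(1-\eta)\kappa N$, we obtain (6). □

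It remains to make the batches agree often. This is a problem of generating common randomness without communication, as in Bogdanov and Mossel (2011). We solve it with the dual linear program, a device used for hypergraph counts by Friedgut and Kahn (1998). The additional constraint here is that a functional cannot tell which cell an observation came from.

*Proof of Theorem 2.* By Appendix A.2, there are integers $r\ge1$ and $k_1,\ldots,k_D\ge0$ such that
$$\sum_{i\in B_j}k_i\ge r\quad\text{for all }j,\qquad \sum_ik_i=r\nu.\tag{8}$$
Let $H_t$ be uniform on $[0,1]$, and put $\mu=(2N)^{-1/r}$. For $1\le c\le N$, say that observation $t$ has *mark* $c$ if $(c-1)\mu/n\le H_t<c\mu/n$. A batch gets label $c$ if $c$ is the only mark that occurs at least $r$ times in it. If there is no such $c$, it gets label 0. Then
$$\mathbb P(L_j=c)\le\binom nr(\mu/n)^r\le\mu^r\le1/N.$$

By (8), all batches get label $c$ if the following two events occur:

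- mark $c$ appears exactly $k_i$ times in cell $i$, for each $i$;
- no other mark appears $r$ or more times in the whole sample.

As $n\to\infty$, the counts of the marks in the cells converge jointly to independent Poisson variables with mean $\mu/D$. In the limit, the two events are independent. The first has probability $e^{-\mu}(\mu/D)^{r\nu}/\prod_ik_i!$, and the second has probability at least $1-N\mu^r=1/2$. Since $e^{-\mu}>1/3$, we have an $(N,b_0N^{1-\nu})$-labeling with
$$b_0=\frac{2^{-\nu}D^{-r\nu}}{6\prod_ik_i!}.$$
Use (6) with $\eta=1/2$ and $N=\lceil4A(1+\ell(\mathscr C))/\kappa\rceil$. The bracket is at least $\kappa/4$, and $N\le5A(1+\ell(\mathscr C))/\kappa$. This proves the first inequality in (4).

For the second, we use min-wise hashing (Broder 1997). Let $H_t$ consist of a uniform priority in $[0,1]$ and an independent uniform element of $\{1,\ldots,N\}$. Label a batch by the element attached to its smallest priority. With probability $J$, the smallest priority in the union of the batches lies in their intersection. This is an $(N,J)$-labeling for every $N$. Let $N\to\infty$ and then $\eta\to0$ in (6).

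The claims about $\ell^*$ follow from (4), together with (2) at $q=(\nu^{\nu/2}/\alpha)^{1/(\nu-1)}$ when $\nu>1$. □

The theorem also determines how far the optimal interval under a joint CLT can fall short. Let $Y=(\psi_1,\ldots,\psi_K)^\top$, and suppose that the matrix $V_{jk}=|B_j\cap B_k|/(D\gamma_j\gamma_k)$ is invertible. Theorem 4 of He and Lam (2023) gives $CI_{OB}=\tilde\psi\pm t_{K-1;1-\alpha/2}\tilde S$, where
$$\lambda=1_K^\top V^{-1}1_K,\qquad\tilde\psi=\frac{1_K^\top V^{-1}Y}{\lambda},\qquad \tilde S^2=\frac{(Y-\tilde\psi1_K)^\top V^{-1}(Y-\tilde\psi1_K)}{\lambda(K-1)}.$$

**Corollary 1** For a fixed design with invertible $V$,
$$e(CI_{OB})\asymp\alpha^{(\nu-1)/(K-1)}\quad\text{as }\alpha\to0.$$
In particular, $e(CI_{OB})/\alpha\to\infty$ if any two batches overlap.

*Proof.* Write $t=t_{K-1;1-\alpha/2}\asymp\alpha^{-1/(K-1)}$. For the normal mean, $\mathbb E\tilde S^2=\sigma^2/(\lambda n)$. Hence $\ell(CI_{OB})\le2t/\sqrt\lambda$, and (4) gives the lower bound.

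The upper bound is trivial if $\nu=1$. Otherwise, regard $\tilde S$ as a norm on $\mathbb R^K$ modulo constant vectors. Both $S$ and $|\bar\psi-\tilde\psi|$ are seminorms on that space, so both are at most $M\tilde S$ for some constant $M>0$. For $t>2M$, it follows that $CI_{OB}\supseteq CI_F(t/M-1)$, and (2) applies. □

The examples below use the bound $\nu\le1/\min_j\gamma_j$. It follows from $\sum_jx_j\gamma_j\le1$, which is the average of the matching constraints over the cells.

**Example 1 (batched jackknife)** Let $D=K$, and let batch $j$ omit cell $j$. Then $x_j=1/(K-1)$ is optimal and $\nu-1=1/(K-1)$. Our $S^2$ equals the usual jackknife variance estimator $\frac{K-1}{K}\sum_j(\psi_j-\bar\psi)^2$, so $CI_F$ changes only the critical value. With the Student critical value, the worst-case miscoverage is of order $\alpha^{1/(K-1)^2}$.

**Example 2 (sliding windows)** For contiguous batches, $\nu$ is the largest number of pairwise disjoint batches (Appendix A.2). The windows of length $\gamma n$ in Su et al. (2023), with or without the full sample, therefore carry at most $\lfloor1/\gamma\rfloor-1$ degrees of freedom, however many are evaluated. A design of just two equal windows that share more than 5% of their union admits no valid 95% rule of finite normalized length.

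**Example 3 (a minimum batch size)** Suppose that each run needs at least a fraction $\gamma=d/D<1$ of the data. Then $\nu\le1/\gamma$. The $D$ cyclic windows of $d$ cells attain this bound with $x_j=1/d$, so they have the best exponent whenever the budget allows $D$ runs. Here overlap can strictly help. For $\gamma=2/5$, five cyclic windows give length of order $\alpha^{-2/3}$, while disjoint batches give at best $\alpha^{-1}$.

## 4 FIXED CONFIDENCE LEVELS WITH GROWING BUDGETS

The constants in Theorem 2 depend on the design. We now show that, for nearly full batches, the loss also occurs at ordinary confidence levels. As before, $n\to\infty$ first for each design.

**Theorem 3** Consider a sequence of designs with $K\to\infty$ in which every batch omits at most a fraction $\omega=\omega_K>0$ of the data, and suppose that $\omega\log K\to0$. If, for some fixed $a>0$, the rules $\mathscr C^{(K)}$ satisfy
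$$\log\big(1+\ell(\mathscr C^{(K)})\big)\le\frac{a}{\omega\log K},$$
then $\liminf_K e(\mathscr C^{(K)})\ge\exp(-8\sqrt a)$.

*Proof.* Fix $a'>a$ and set $N=\lfloor\exp\{a'/(\omega\log K)\}\rfloor$. Let $H_t$ be standard normal in $\mathbb R^N$. Label each batch by the coordinate with the largest batch average, so that $\mathbb P(L_j=c)=1/N$.

Let $W_c$ and $W_{j,c}$ be $\sqrt n$ times the average of coordinate $c$ over the full sample and over batch $j$, respectively. Then $W_c$ is standard normal. The differences $W_{j,c}-W_c$ are jointly normal, independent of $W_c$, and have variances $1/\gamma_j-1\le v:=\omega/(1-\omega)$. Put
$$\Delta_c=\max_j|W_{j,c}-W_c|,\qquad\delta=2\sqrt{v\log K},\qquad t=2\sqrt{\log N}.$$
A union bound gives $\mathbb P(\Delta_c>\delta)\le2/K$. For $s_0=\delta/v$, we have
$$\mathbb E\exp(s_0\Delta_c)\le2K\exp(s_0^2v/2)=2K^3\le\exp(s_0\delta).$$
Jensen's inequality extends the bound $\mathbb E\exp(s\Delta_c)\le\exp(s\delta)$ to all $0\le s\le s_0$. Since $(t+1)\delta\to4\sqrt{a'}$ and $s_0\delta=4\log K$, we may take $s=t+1$ for large $K$.

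Let $\bar\Phi$ be the standard normal tail function. The normal hazard rate is at most $t+1$ on $(-\infty,t]$. Hence $\bar\Phi(u-h)\le\bar\Phi(u)\exp\{(t+1)h\}$ for $u\le t$ and $h\ge0$. With $\beta=\exp\{2(t+1)\delta\}$, this yields
$$\mathbb P(W_c+\Delta_c\ge u-\delta)\le\beta\bar\Phi(u),\qquad u\le t.$$

All batches get label $c$ if $\Delta_c\le\delta$ and $W_{c'}+\Delta_{c'}<W_c-\delta$ for every $c'\ne c$. The coordinates are independent, so conditioning on $W_c=u$ shows that we have an $(N,p)$-labeling with
$$p=N\Big(1-\frac2K\Big)\int_{-\infty}^t\big(1-\beta\bar\Phi(u)\big)_+^{N-1}\phi_1(u)\,du=\Big(1-\frac2K\Big)\frac{\big(1-\beta\bar\Phi(t)\big)_+^N}{\beta}.$$
Because $\bar\Phi(t)\le N^{-2}$ and $\beta\to\exp(8\sqrt{a'})$, we get $p\to\exp(-8\sqrt{a'})$.

For fixed $\eta$, the bracket in (6) tends to $1-\eta$, since $\kappa\to1$ and $(1+\ell(\mathscr C^{(K)}))/N\to0$. Let $\eta\downarrow0$ and $a'\downarrow a$. □

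**Corollary 2** Fix $\alpha\in(0,1)$ and consider the batched jackknife. As $K\to\infty$, the worst-case coverage $1-e(CI_{OB})$ of its Student interval tends to zero, and
$$\left(\frac{\log^2(1/\alpha)}{64}-o(1)\right)\frac{K}{\log K}\le\log\ell^*(\alpha)\le(K-1)\log\frac1\alpha+\log(4\sqrt K).$$

*Proof.* Take $\omega=1/K$. The Student interval has $\ell\le2t_{K-1;1-\alpha/2}$, which is bounded in $K$. Theorem 3 therefore applies to it for every $a>0$ and all large $K$, which proves the first claim. The lower bound follows by applying the theorem along subsequences, for each $a$ with $\exp(-8\sqrt a)>\alpha$. For the upper bound, use (2) with $\Lambda=1$, $\nu/(\nu-1)=K$ and $q=\nu^{K/2}\alpha^{-(K-1)}\le2\alpha^{-(K-1)}$. □

The inequality of Efron and Stein (1981) bounds the expectation of the jackknife variance estimator from below. Corollary 2 shows that this gives no protection for coverage, even when the estimator is unbiased and exactly normal, as those in Proposition 1 are.

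## 5 EXTENSIONS TO DEPENDENT DATA

Now let the data be strictly stationary and strongly mixing, with marginal law $P$. We consider contiguous batches $\{X_t:a_jn<t\le a_j'n\}$, where $a_j$ and $a_j'$ are multiples of $1/D$. Define $e^\circ(\mathscr C)$ as in Definition 1, with the supremum taken over all such processes and functionals satisfying Assumption 1. The definition of $\ell$ is unchanged.

Let $\nu^\circ$ be the largest number of pairwise disjoint *closed* intervals among the $[a_j,a_j']$. Batches that merely touch now count as overlapping.

**Theorem 4** For every design of contiguous batches, there is $b_2>0$ such that every rule with $\ell(\mathscr C)<\infty$ satisfies
$$e^\circ(\mathscr C)\ge b_2\big(1+\ell(\mathscr C)\big)^{-(\nu^\circ-1)}.$$
This holds even if only 1-dependent processes are allowed. If $\nu^\circ\ge2$, the exponent is attained by a Student interval with $\nu^\circ-1$ degrees of freedom, which is asymptotically exact under Assumption 1.

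*Proof.* For attainment, keep $\nu^\circ$ batches whose closed intervals are disjoint. They are separated by at least $n/D$ observations. By stationarity and strong mixing, their normalized estimates converge to independent $N(0,1/\gamma_j)$ variables. Form $\bar\psi$ and $S$ from these batches alone, with $x_j=1$. By Cochran's theorem, as in Theorem 2 of He and Lam (2023), $(\bar\psi-\psi(P))/S\Rightarrow t_{\nu^\circ-1}$. The resulting interval has $e^\circ=\alpha$ and $\ell=O(\alpha^{-1/(\nu^\circ-1)})$.

For the lower bound, let the $\xi_t$ be i.i.d. uniform on $[0,1]$, and take $H_t=(\xi_{t-1},\xi_t)$. Then $X_t=(G_t,U_t,H_t)$ is stationary and 1-dependent. Proposition 1 remains true with $e^\circ$ in place of $e$. Indeed, its proof uses independence among the $H_t$ only to ensure that a batch has the same law as an initial segment of equal size, and stationarity ensures this here.

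By chaining the pairs, the unordered $H$-values of batch $j$ almost surely determine the ordered list $\xi_{a_jn},\ldots,\xi_{a_j'n}$. A labeling can therefore inspect every $(n/D)$-th entry of this list, starting with the first. These entries are the $\xi_{in/D}$ with $i/D\in[a_j,a_j']$.

Put $\zeta=1/(2(D+1)N)$. For $1\le c\le N$, give an entry mark $c$ if it lies in $[(c-1)\zeta,c\zeta)$. A batch gets label $c$ if $c$ is the only mark occurring among its inspected entries, and label 0 if there is no such $c$. Then $\mathbb P(L_j=c)\le(D+1)\zeta\le1/N$.

By Appendix A.2, some $\nu^\circ$ points of the form $i/D$ meet all the closed intervals. If the corresponding entries have mark $c$ and the other $\xi_{in/D}$, $0\le i\le D$, are unmarked, then every label is $c$. This event has probability at least $\zeta^{\nu^\circ}/2$. We thus have an $(N,p)$-labeling with $p=\frac12(2D+2)^{-\nu^\circ}N^{1-\nu^\circ}$. Choose $\eta$ and $N$ as in the proof of Theorem 2. □

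For standard batching, $\nu^\circ=\lceil K/2\rceil$. Under mixing and Assumption 1 alone, it therefore carries $\lceil K/2\rceil-1$ degrees of freedom. Leaving any fixed positive fraction of the data between consecutive batches restores all $K-1$. This gives a worst-case justification for the spaced batch means of Fox et al. (1991).

## 6 CONCLUSION AND DISCUSSION

Under a marginal CLT, a fixed design for i.i.d. data carries $\nu-1$ degrees of freedom, in the sense of the optimal tradeoff between length and miscoverage. Disjoint batches are the only designs that obtain $K-1$ from $K$ runs. Overlap can nevertheless improve the exponent when each run requires a minimum share of the data.

The exponents are exact, but the constants are not. For example, with ten disjoint batches, (1) gives a 95% critical value of about 3.85, while the exact value is 2.26. Corollary 2 also leaves a factor $\log K$ between its two bounds on $\log\ell^*$. Finally, we have not treated batches chosen after seeing the data, or rules that use information beyond the batch estimates.

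## A REVIEW OF SOME USEFUL RESULTS

### A.1 Finner's Inequality

**Theorem 5 (Finner 1992)** Let $\Xi_1,\ldots,\Xi_D$ be independent random elements. For each $j$, let $F_j$ be a nonnegative integrable function of $(\Xi_i)_{i\in B_j}$. For every fractional matching $x$,
$$\mathbb E\prod_jF_j^{x_j}\le\prod_j(\mathbb EF_j)^{x_j}.$$

### A.2 Matchings and Covers

By linear programming duality,
$$\nu=\min\Big\{\sum_iy_i:\ y\ge0,\ \sum_{i\in B_j}y_i\ge1\text{ for all }j\Big\}.$$
The minimum is attained at a rational point. Clearing denominators gives (8).

For finitely many closed intervals, the largest number of pairwise disjoint members equals the smallest number of points meeting all of them. To see this, choose an interval with the smallest right endpoint, record that endpoint, discard every interval containing it, and repeat. The chosen intervals are disjoint, and the recorded points meet every interval. The same argument applies to intervals of cells. It then gives an integer matching and an integer cover of equal size, and this size must be $\nu$.

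## B MATH DETAILS

*Proof of Lemma 1.* Choose $\rho>1$ and $u>0$ with
$$\rho^{-2}=\int_{-u}^u\phi_1(z)\,dz=1-\eta/3.$$
Take $A\ge1/\eta$ so large that
$$\exp\left\{\frac{2}{(\rho^2-1)A^2\phi_1(u)^2}\right\}\le\rho.\tag{9}$$
Since $\rho^2\le3/2$ and $\varepsilon\le1/4$, the number $s=\sqrt{1-\rho^2\varepsilon^2}$ lies in $(1/2,1)$.

Starting from the left, cut from $[-su,su]$ as many consecutive intervals $I_c$ of $\phi_{s^2}$-mass $\rho^2/T$ as possible. Their number is $R=\lfloor(1-\eta/3)^2T\rfloor$. Because $T\ge4/\eta$, we have $(1-\eta)T\le R<T$. On $[-su,su]$, the density $\phi_{s^2}$ lies between $\phi_1(u)$ and 1. Each $I_c$ therefore has length between $1/T$ and $h=2/(T\phi_1(u))$. Let $z_c$ be its left endpoint.

For $z\in I_c$, the Cauchy–Schwarz inequality gives
$$\frac{(y-z)^2}{\rho^2\varepsilon^2}\le\frac{(y-z_c)^2}{\varepsilon^2}+\frac{h^2}{(\rho^2-1)\varepsilon^2}.$$
By (9) and $g\le1$, this implies $\phi_{\rho^2\varepsilon^2/g}(y-z)\ge\rho^{-2}\phi_{\varepsilon^2/g}(y-z_c)$. Also, $\phi_{s^2/g}(z)\ge\sqrt g\,\phi_{s^2}(z)$. Hence
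$$\phi_{1/g}(y)=\int\phi_{\rho^2\varepsilon^2/g}(y-z)\,\phi_{s^2/g}(z)\,dz\ge\sum_{c=1}^R\rho^{-2}\phi_{\varepsilon^2/g}(y-z_c)\,\sqrt g\,\frac{\rho^2}{T},$$
which is (5). □
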